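# SHARP WEIGHTS IN INPUT-TO-OUTPUT STABILITY FOR TWO CLASSES OF RETARDED FUNCTIONAL DIFFERENTIAL EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Non-uniform in time Input-to-Output Stability measures the input through a weight $\delta(t)$, which may have to be unbounded even for an autonomous system. We ask how fast the weight must grow, and we answer for two classes of delay systems. The first consists of autonomous uncertain polynomial cascades that satisfy a degree condition and have a polynomial output; it contains the bilinear systems. If the unforced system is robustly globally asymptotically output stable, the weight $e^{\lambda t}$, $\lambda>0$, is admissible exactly when $\lambda>\sup_{k\ge1}\omega_k/k$. Here $\omega_k$ is the growth rate of the responses of order at most $k$ to a late input pulse. The second class consists of the linear almost periodic systems with uniformly asymptotically stable output. A non-decreasing weight is admissible for all of them exactly when $\int_0^\infty dt/\delta(t)<\infty$, although a constant weight suffices for those that are periodic, are delay-free, or have uniformly bounded solution operators.

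## 1. Introduction

Input-to-State Stability [18] and Input-to-Output Stability (IOS) [19] bound the response of a system by the amplitude of its input. The non-uniform in time versions of these notions [12,15] first multiply the input by a weight $\delta(t)$. Karafyllis, Pepe and Jiang [13] developed this theory for Retarded Functional Differential Equations (RFDEs)

$$\dot x(t)=f(t,T_r(t)x,u(t),d(t)),\qquad Y(t)=H(t,T_r(t)x),\tag{1.1}$$

with state $x(t)\in\mathbb R^n$, input $u(t)\in\mathbb R^m$, disturbance $d(t)\in D$ and output in a normed space.

The theory has an asymmetry. For periodic systems, the dependence of the transient on the initial time can be removed [13, Lemma 4.2], but the weight cannot. In [13, Example 4.8] an autonomous system is shown to be IOS with weight $e^{2t}$ and not with a constant weight. The reason is that the input gives the output access to a growing state that is otherwise hidden. This suggests the question studied here: *which weights does a given system admit?* Equivalently, how fast must the input fade?

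The existence of some weight is a qualitative matter, characterized in [13,14]. The Lyapunov and superposition theory of IOS in [1,4,8] concerns constant weights. Conditions that balance the decay of a driving signal against the growth of a driven system are familiar from cascade stabilization [17,20], where the goal is stability of the whole state. We know of no earlier determination of the critical weight for either class below.

Sections 2 and 3 treat autonomous polynomial cascades in which no variable is driven by terms of higher grade than its own. For these systems an exponential weight is admissible whenever any weight is, and the critical exponent is

$$\lambda^*=\sup_{k\ge1}\frac{\omega_k}{k}$$

(Theorem 3.1). When $\lambda^*>0$, every non-decreasing admissible weight grows strictly faster than $e^{\lambda^*t}$. The formula appears to be new even without delays. For the example of [13], we find that the non-decreasing admissible weights are precisely those with $e^{-t}\delta(t)\to\infty$.

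Section 4 treats linear almost periodic systems. For the *state* of a linear equation, uniform asymptotic stability is exponential under very general conditions [5,10,16], and then no weight is needed. For the *output* of a linear autonomous ordinary differential equation the same holds, by reduction to the observable part (see [21]). We extend this to almost periodic uncertain systems that are periodic, are delay-free, or have uniformly bounded solution operators (Theorem 4.1). In general, however, it is false. With two constant delays and smooth almost periodic coefficients, the output can decay uniformly and yet arbitrarily slowly, and any prescribed non-decreasing weight with $\int_0^\infty dt/\delta=\infty$ can fail (Theorem 4.2). This differs from the classical example of Conley and Miller [6], where it is uniformity that fails.

Several tools are borrowed. The degree condition is the sub-resonance condition of normal form theory [9]. The linear representation in Section 2 combines Carleman linearization (see [3]) with the standard linearization of polynomials on Banach spaces [7]. Compactness enters through the argument of Ehrling's lemma. The functional (A1) is modelled on the one in [13, Example 4.8], and the coefficients in Theorem 4.2 are built like Toeplitz sequences [11]. Section 5 contains concluding remarks, and the longer proofs are in the Appendix.

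**Notations**

* For $r>0$, $X=C^0([-r,0];\mathbb R^n)$ and $E=C^0([-r,0];\mathbb R)$ carry the maximum norm. The components of $\xi\in X$ are $\xi_i\in E$. The history of $x$ at time $t$ is $T_r(t)x=x(t+\cdot)\in X$.
* $D$ is a non-empty subset of a Euclidean space, and $M_D$ is the set of measurable, locally bounded functions $\mathbb R^+\to D$. Inputs are measurable and locally bounded, and $\mathcal V$ is the set of inputs with $|v(t)|\le1$ for all $t$.
* $\mathcal K,\mathcal K_\infty,\mathcal{KL}$ are the usual comparison classes, and $\mathcal K^+$ is the set of positive continuous functions on $\mathbb R^+$.
* The output space is taken to be complete, which is no restriction.
* $C$ denotes constants that may change from line to line.

## 2. Main Assumptions and Preliminaries

System (1.1) is *robustly forward complete* (RFC) if its solutions are bounded on bounded time intervals, uniformly over bounded sets of initial histories and inputs and over all $d\in M_D$. The following notions are those of [13].

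**Definition 2.1:** *A weight $\delta\in\mathcal K^+$ is **admissible** if (1.1) is RFC and there exist $\sigma\in\mathcal{KL}$, $\beta\in\mathcal K^+$, $\gamma\in\mathcal K$ such that every solution with $T_r(t_0)x=\xi$ satisfies*

$$\|Y(t)\|\le\max\Big\{\sigma(\beta(t_0)\|\xi\|,t-t_0),\ \sup_{t_0\le\tau\le t}\gamma(\delta(\tau)|u(\tau)|)\Big\},\qquad t\ge t_0\ge0.\tag{2.1}$$

*If this holds with $\beta=\delta\equiv1$, the system is **uniformly IOS (UIOS)**. If the requirements hold for $u\equiv0$, the unforced system is **Robustly Globally Asymptotically Output Stable (RGAOS)**. If in addition $\beta\equiv1$, it is **uniformly RGAOS (URGAOS)**.*

Fix positive integers $w_1,\dots,w_n$. A *monomial* is a map $\xi\mapsto A(\xi_{i_1},\dots,\xi_{i_l})$, where $l\ge0$ and $A$ is a bounded $l$-linear map on $E^l$. Its *grade* is $w_{i_1}+\dots+w_{i_l}$. A *polynomial of grade at most $q$* is a finite sum of monomials of grade at most $q$.

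We call (1.1) a **graded cascade** if it is autonomous and the following hypotheses hold.

**(G1)** Each $f_i(\xi,u,d)$ is a finite sum of terms $u^\alpha A_d(\xi_{i_1},\dots,\xi_{i_l})$ of grade at most $w_i$, where $\alpha$ is a multi-index and $|\alpha|+l\ge1$. The forms $A_d$ are bounded uniformly in $d\in D$, and are continuous in $d$ for fixed arguments.

**(G2)** $H$ is a polynomial of grade at most $q$, for some $q\ge1$, and $H(0)=0$.

Distributed delays, and time-varying delays regarded as disturbances, are allowed. The choice $w_1=\dots=w_n=1$ covers the bilinear systems. For the rest of this section, (G1-2) are assumed.

Write $\phi(t,\xi;u,d)$ for the history at time $t$ of the solution that starts from $\xi$ at time $0$. The variables with a common value of $w_i$ solve a linear RFDE, forced by polynomials in the variables of lower grade. The solution of a linear RFDE is a bounded linear function of its initial history and its forcing, given by a Neumann series. Induction on the grade therefore gives two facts.

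**(F1)** The system is RFC, and the $i$-th component of $\phi(t,\cdot\,;u,d)$ is a polynomial of grade at most $w_i$.

**(F2)** The map $\varepsilon\mapsto\phi(t,\xi;\varepsilon v,d)$ extends to an entire function. For each $T$, it is bounded on $|\varepsilon|\le2$, uniformly in $t\le T$, $\|\xi\|\le1$, $v\in\mathcal V$ and $d\in M_D$.

The exponents defined next describe one experiment: let the system run freely until time $t$, then probe it with a small input of fixed duration.

**Definition 2.2:** *For an integer $k\ge0$ and $h,t\ge0$, let*

$$a_{k,h}(t)=\sup\Big\|\frac1{j!}\,\frac{\partial^j}{\partial\varepsilon^j}H\big(\phi(t+s,\xi;\varepsilon v,d)\big)\Big|_{\varepsilon=0}\Big\|.$$

*The supremum is over $0\le j\le k$, $0\le s\le h$, $\|\xi\|\le1$, $d\in M_D$, and all $v\in\mathcal V$ that vanish on $[0,t)$. The **pulse exponents** and the **critical exponent** are*

$$\omega_k=\sup_{h\ge0}\ \limsup_{t\to\infty}\frac1t\log a_{k,h}(t),\qquad \lambda^*=\sup_{k\ge1}\frac{\omega_k}k .$$

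*The value $-\infty$ is allowed.*

The first lemma replaces the cascade by a linear system without losing compactness.

**Lemma 2.3:** *There exist a Banach space $Z$, a map $\xi\mapsto\hat\xi$ from $X$ to $Z$, and bounded linear operators $\hat H$ and $\Phi(t;u,d)$ such that*

$$\hat H\hat\xi=H(\xi),\qquad \Phi(t;u,d)\hat\xi=\widehat{\phi(t,\xi;u,d)}.$$

*With $\Phi_d(t):=\Phi(t;0,d)$, they have the following properties.*

**(i)** *The map $\xi\mapsto\hat\xi$ is Lipschitz on bounded sets, and is a polynomial of degree at most $q$ on each affine line. The closed unit ball of $Z$ is the closed absolutely convex hull of $\{\hat\xi:\|\xi\|\le1\}$.*

**(ii)** *$\Phi(t+s;u,d)=\Phi(s;u(t+\cdot),d(t+\cdot))\,\Phi(t;u,d)$, and $\|\Phi_d(t)\|\le Ce^{\bar\omega t}$ for some $\bar\omega>0$ and all $t,d$.*

**(iii)** *There are operators $\Phi_j(t;v,d)$, with $\Phi_0=\Phi_d$, such that for all $T$ and $K\ge1$*

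$$\Big\|\Phi(t;\varepsilon v,d)-\sum_{j<K}\varepsilon^j\Phi_j(t;v,d)\Big\|\le C|\varepsilon|^K,\qquad \|\Phi_j(t;v,d)\|\le C\quad(j<K),$$

*uniformly in $|\varepsilon|\le1$, $t\le T$, $v\in\mathcal V$ and $d\in M_D$.*

**(iv)** *The set $\{\Phi_d(r)z:\|z\|\le1,\ d\in M_D\}$ has compact closure.*

**Proof:** Let $\mathcal P$ be the space of real polynomials of grade at most $q$. Let $\hat\xi$ be evaluation at $\xi$, and let $Z_0$ be the span of these functionals on $\mathcal P$. Members of $\mathcal P$ have degree at most $q$ on lines. By Lagrange interpolation at $q+1$ nodes, so does $\xi\mapsto\hat\xi$. In particular, $Z_0$ is spanned by the $\hat\xi$ with $\|\xi\|\le1$. Put

$$\|z\|=\inf\Big\{\sum|c_i|:\ z=\sum c_i\hat\xi^i,\ \|\xi^i\|\le1\Big\}.$$

This is a norm, because $|z(g)|\le\|z\|\sup_{\|\xi\|\le1}|g(\xi)|$ for $g\in\mathcal P$. Let $Z$ be the completion. Interpolation along lines through $0$ shows that $\hat\xi$ is bounded on bounded sets. Interpolation along arbitrary lines then shows that it is Lipschitz on bounded sets. This proves (i).

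If $\sum c_i\hat\xi^i=0$, then $\sum c_iH(\xi^i)=0$, as one sees by applying continuous linear functionals. Also $g\circ\phi(t,\cdot\,;u,d)\in\mathcal P$ for $g\in\mathcal P$, by (F1). Hence $\hat H$ and $\Phi$ are well defined on $Z_0$. By (i) and RFC they are bounded, uniformly for bounded times and inputs. The identity in (ii) is inherited from $\phi$, and it gives the exponential bound.

For $\|\xi\|\le1$, (F2) and Cauchy's estimates give $\phi(t,\xi;\varepsilon v,d)=\pi(\varepsilon)+O(|\varepsilon|^K)$ uniformly, where $\pi$ is a polynomial of degree less than $K$ with bounded coefficients. The function $\widehat{\pi(\varepsilon)}$ is a polynomial of degree at most $qK$ that is bounded on $[-1,1]$, so its coefficients are bounded too. The Lipschitz property now gives the expansion in (iii) on the vectors $\hat\xi$. Taylor coefficients are unique, so they extend linearly to $Z_0$, and the bounds extend to $Z$ by (i).

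Finally, the histories $\phi(r,\xi;0,d)$ with $\|\xi\|\le1$ are bounded and have a common Lipschitz constant. Their images in $Z$ therefore form a precompact set. Its closed absolutely convex hull is compact, which proves (iv). ◁

Define the continuous seminorms

$$p_{k,h}(z)=\sup\{\|\hat H\Phi_j(s;v,d)z\|:\ j\le k,\ s\le h,\ v\in\mathcal V,\ d\in M_D\}.$$

The disturbance can be chosen independently before and after time $t$. Thus Lemma 2.3 gives

$$a_{k,h}(t)=\sup\{p_{k,h}(\Phi_d(t)z):\|z\|\le1,\ d\in M_D\}.$$

The vectors hidden from the output up to order $k$ form the closed subspace $N_k=\bigcap_h\ker p_{k,h}$. Put

$$\|z\|_k=\operatorname{dist}(z,N_k),\qquad b_k(t)=\sup\{\|\Phi_d(t)z\|_k:\|z\|\le1,\ d\in M_D\}.$$

We will repeatedly use the following elementary fact.

**(F3)** If $y\ge0$ is locally bounded and $y(t)\le\frac12y(t-r)+o(1)$ as $t\to\infty$, then $y(t)\to0$.

**Lemma 2.4:** *For every $k\ge0$ the following hold.*

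**(i)** *$\Phi_j(t;v,d)N_{k+j}\subseteq N_k$ for all $j\ge0$. Consequently $\|\Phi_j(t;v,d)z\|_k\le\|\Phi_j(t;v,d)\|\,\|z\|_{k+j}$ and $\|\Phi_d(t)z\|_k\le b_k(t)\|z\|_k$.*

**(ii)** *For every $\eta>0$ there exist $h,C$ such that $b_k(t)\le\eta\,b_k(t-r)+Ca_{k,h}(t)$ for all $t\ge r$.*

**(iii)** *$\omega_k=\lim_{t\to\infty}t^{-1}\log b_k(t)\le\bar\omega$, and $b_k(t)\ge e^{\omega_kt}$ for all $t>0$.*

**Proof:** (i) Let $z\in N_{k+j}$ and $i\le k$. Apply the input $\varepsilon v$ for time $t$, and then $\varepsilon\theta v'$ for time $s$, where $v'\in\mathcal V$ and $|\theta|\le1$. The coefficient of $\varepsilon^{i+j}$ in the output vanishes, that is,

$$\sum_{a+b=i+j}\theta^a\,\hat H\Phi_a(s;v',d')\Phi_b(t;v,d)z=0 .$$

The coefficient of $\theta^i$ must then vanish. Hence $\Phi_j(t;v,d)z\in N_k$.

(ii) Let $Q$ be the compact closure in Lemma 2.3(iv). The compact set $\{y\in Q:\|y\|_k\ge\eta\}$ is covered by the increasing open sets $\{p_{k,h}>1/h\}$, $h=1,2,\dots$. So $\|y\|_k\le\eta+Cp_{k,h}(y)$ on $Q$ for some $h,C$. By homogeneity,

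$$\|\Phi_d(r)z\|_k\le\eta\|z\|+Cp_{k,h}(\Phi_d(r)z).$$

By (i), adding an element of $N_k$ to $z$ changes only the term $\eta\|z\|$. We may therefore replace that term by $\eta\|z\|_k$. Applying the result on the interval $[t-r,t]$ proves (ii).

(iii) By (i), $b_k$ is submultiplicative, and it is locally bounded. Hence $\nu=\lim t^{-1}\log b_k(t)$ exists, $\nu\le\bar\omega$, and $b_k(t)\ge e^{\nu t}$. Since $p_{k,h}\le C\|\cdot\|_k$, we have $\omega_k\le\nu$. Conversely, let $\mu>\omega_k$ and use (ii) with $\eta=e^{\mu r}/2$. Then (F3) gives $e^{-\mu t}b_k(t)\to0$, so $\nu\le\mu$. ◁

In particular, $\lambda^*<+\infty$, and the supremum defining $\lambda^*$ is attained whenever it is positive.

## 3. The Critical Weight of a Graded Cascade

We can now state the first main result. Its proof is in the Appendix.

**Theorem 3.1:** *Consider an autonomous system (1.1) under hypotheses (G1-2), and let $\lambda>0$. The following statements are equivalent.*

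**(a)** *The weight $e^{\lambda t}$ is admissible.*

**(b)** *$\omega_k<k\lambda$ for every $k\ge0$; equivalently, $\omega_0<0$ and $\lambda>\lambda^*$.*

**(c)** *There exist $\alpha>0$ and $\gamma\in\mathcal K_\infty$ such that every solution with $T_r(t_0)x=\xi$ satisfies*

$$\|Y(t)\|\le e^{-\alpha(t-t_0)}\,\gamma\Big(\max\Big\{\|\xi\|,\ \sup_{t_0\le\tau\le t}e^{\lambda(\tau-t_0)}|u(\tau)|\Big\}\Big),\qquad t\ge t_0.\tag{3.1}$$

*Moreover,*

**i)** *the unforced system is RGAOS if and only if $\omega_0<0$. In particular, if any weight is admissible, then an exponential weight is admissible;*

**ii)** *if $\lambda^*>0$, every non-decreasing admissible weight satisfies $\lim_{t\to\infty}e^{-\lambda^*t}\delta(t)=+\infty$.*

The idea behind (b) is simple. A hidden mode that grows like $e^{\omega t}$, and needs $k$ interactions with the input to reach the output, contributes $e^{(\omega-k\lambda)t}$. The theorem says that these single-pulse obstructions are the only ones, even though the input acts for all time and the state may be unbounded.

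Without disturbances, the possible values of $\lambda^*$ are determined by the characteristic equation.

**Proposition 3.2:** *Assume (G1-2), and let $D$ be a single point. Each finite $\omega_k$ is a sum of at most $q$ real parts of characteristic roots of the linearization at $\xi=0$, $u=0$. Repetitions and the empty sum are allowed. Hence a positive $\lambda^*$ is such a sum divided by a positive integer.*

**Proof:** By Lemmas 2.3(iv) and 2.4, $\Phi_d(r)$ induces a compact operator on $Z/N_k$ with spectral radius $e^{\omega_kr}>0$. Its complexified adjoint has an eigenfunctional $\ell$ whose eigenvalue $\nu$ satisfies $|\nu|=e^{\omega_kr}$. The function $g(\xi)=\ell(\hat\xi)$ is non-zero and satisfies $g\circ\phi(r,\cdot\,;0,d)=\nu g$.

A continuous function that is a polynomial of degree at most $q$ on every affine line is a sum of continuous homogeneous polynomials of degrees at most $q$ [2]. Let $l$ be the lowest degree that occurs in $g$. If $l=0$, then $\nu=1$. Otherwise, let $A\ne0$ be the corresponding symmetric $l$-linear form, and let $S$ be the compact time-$r$ solution operator of the linearization. Comparing lowest-order terms gives $A(S\cdot,\dots,S\cdot)=\nu A$.

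Split the complexification of $X$ into $S$-invariant subspaces $X_1\oplus X_2$, where $X_1$ is finite-dimensional, $S|_{X_1}$ is invertible, and $S|_{X_2}$ has spectral radius below $|\nu|(1+\|S\|)^{1-l}$. Iterating the identity for $A$ shows that $A$ vanishes when any argument lies in $X_2$. Thus $\nu$ is an eigenvalue of $(S|_{X_1})^{\otimes l}$, and so is a product of $l$ non-zero eigenvalues of $S$. Every such eigenvalue equals $e^{sr}$ for a characteristic root $s$ [10, Chapter 7]. ◁

The first example shows that the bound in Theorem 3.1 ii) cannot be improved.

**Example 3.3:** The system of [13, Example 4.8] is

$$\dot x_1(t)=d(t)x_1(t),\qquad \dot x_2(t)=-x_2(t)+x_1(t-r)u(t),\qquad Y=x_2,\qquad D=[-1,1].$$

Here $\omega_0=-1$ and $\omega_k=1$ for $k\ge1$, so $\lambda^*=1$. Every non-decreasing admissible weight therefore satisfies $e^{-t}\delta(t)\to\infty$.

Conversely, let $\delta$ be non-decreasing with this property, and put $c=\sup_{[t_0,t]}\delta|u|$. Direct integration gives

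$$|Y(t)|\le e^{-(t-t_0)}\|\xi\|+(c^2+\|\xi\|^2)\,\kappa(t-t_0),\qquad \kappa(t)=\int_0^te^{-(t-\tau)}\frac{e^\tau}{\delta(\tau)}\,d\tau .$$

Since $\kappa$ is bounded and tends to zero, $\delta$ is admissible. ◁

In the next example, neither the first-order response nor the growth rate of the state gives the answer in general.

**Example 3.4:** Let $a,b>0$ and $D=[-1,1]$, and consider

$$\dot x_1(t)=a\,d(t)x_1(t-r),\qquad \dot x_2=bx_2+ux_1^3,\qquad \dot x_3=-x_3+ux_2,\qquad Y=x_3 .$$

This is a graded cascade with $w=(1,3,3)$. Let $\rho>0$ solve $\rho e^{\rho r}=a$. By comparison, $x_1$ grows at most like $e^{\rho t}$, and this rate is attained for $d\equiv1$. Hence $\omega_0=-1$, $\omega_1=b$, and $\omega_k=\max\{b,3\rho\}$ for $k\ge2$. The weight $e^{\lambda t}$ is admissible exactly when $\lambda>\max\{b,3\rho/2\}$. ◁

The last example shows that the restriction on grades cannot be dropped.

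**Example 3.5:** The polynomial cascade $\dot x_1=x_1$, $\dot x_2=(x_1u-1)x_2$, $Y=x_2$ is RFC. Its pulse exponents are $\omega_k=k-1$, so $\omega_k<k$ for all $k\ge0$. Nevertheless, $u(t)=e^{-t}$ and $x_1(0)=2$ give $Y(t)=e^tY(0)$. The weight $e^t$ is therefore not admissible. ◁

## 4. Linear Almost Periodic Systems

We now consider

$$\dot x(t)=L(t,d(t))\,T_r(t)x+B(t,d(t))u(t),\qquad Y(t)=H(t)\,T_r(t)x,\tag{4.1}$$

under the following hypotheses.

**(L1)** The linear operators $L(t,d)$, $B(t,d)$ and $H(t)$ are uniformly bounded. The maps $(t,d)\mapsto L(t,d)\xi$, for $\xi\in X$, and $B$ are continuous, and $H$ is Lipschitz.

**(L2)** For every $\varepsilon>0$, the numbers $\tau\ge0$ with

$$\sup_{t,d}\big(\|L(t+\tau,d)-L(t,d)\|+\|H(t+\tau)-H(t)\|\big)\le\varepsilon$$

are relatively dense. That is, they meet every subinterval of $\mathbb R^+$ of some fixed length.

Let $\Psi_d(t,s)$ be the solution operator of the unforced system on $X$, and put

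$$g(t)=\sup_{s\ge0,\ d\in M_D}\|H(s+t)\Psi_d(s+t,s)\|.$$

By linearity, URGAOS means that $g(t)\to0$. The next two theorems are proved in the Appendix.

**Theorem 4.1:** *Suppose that (4.1) satisfies (L1-2) and that the unforced system is URGAOS. Then every $\delta\in\mathcal K^+$ with $\int_0^\infty dt/\delta(t)<\infty$ is admissible.*

*Moreover, $g$ decays exponentially and (4.1) is UIOS if one of the following holds:*

**(i)** *$L$ and $H$ are periodic in $t$, with a common period;*

**(ii)** *$L(t,d)\xi$ and $H(t)\xi$ depend on $\xi$ only through $\xi(0)$;*

**(iii)** *$\sup\{\|\Psi_d(t,s)\|:t\ge s\ge0,\ d\in M_D\}<\infty$.*

When all three conditions fail, the integrability requirement cannot be weakened.

**Theorem 4.2:** *Let $\delta\in\mathcal K^+$ be non-decreasing with $\int_0^\infty dt/\delta(t)=\infty$, and let $\psi\in\mathcal K^+$ tend to zero. There is a disturbance-free system*

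$$\dot x(t)=A_0(t)x(t)+A_1(t)x(t-1)+A_2(t)x(t-2)+B(t)u(t),\qquad Y(t)=H_0(t)\big(x(t)-x(t-2)\big),$$

*with $x(t)\in\mathbb R^8$, $u(t)\in\mathbb R$ and $Y(t)\in\mathbb R^2$, that has the following properties.*

**(a)** *The coefficients are $C^\infty$ and are uniform limits of periodic functions, and (L1-2) hold.*

**(b)** *The unforced system is URGAOS.*

**(c)** *The weight $\delta$ is not admissible, and $\limsup_{t\to\infty}g(t)/\psi(t)=\infty$.*

Combining the two theorems gives the exact threshold.

**Corollary 4.3:** *A non-decreasing weight $\delta\in\mathcal K^+$ is admissible for every system (4.1) that satisfies (L1-2) and is URGAOS for $u\equiv0$ if and only if $\int_0^\infty dt/\delta(t)<\infty$.*

**Remark 4.4:** The system of Theorem 4.2 uses the Fourier coefficients of its history as a stack, and its output reports each entry when that entry is removed. An entry can stay hidden for a very long time, because the shorter computations carried out above it leave it unchanged. A stack of unbounded depth is a resource that a delay equation has and an ordinary differential equation lacks.

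## 5. Conclusions

For graded cascades with a stable unforced output, the admissible exponential weights are determined by the responses to single late pulses. When the critical exponent is positive, the critical weight itself is not admissible. For linear almost periodic RFDEs with uniformly asymptotically stable output, the non-decreasing weights that work for the whole class are exactly those with integrable reciprocal.

Two questions remain open. When $\lambda^*\le0$, Theorem 3.1 admits every exponential weight but does not decide among the subexponential ones. Also, the coefficients in Theorem 4.2 are limit periodic, and we do not know whether they can be taken analytic and quasi-periodic.

## Appendix

**Proof of Theorem 3.1:** The two forms of (b) agree, because a positive $\lambda^*$ is attained. Implication (c) ⇒ (a) is immediate, since $e^{\lambda(\tau-t_0)}\le e^{\lambda\tau}$. We prove (b) ⇒ (c), then i) and ii), and finally (a) ⇒ (b).

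*Proof of (b) ⇒ (c).* By autonomy we may take $t_0=0$. Choose $\mu$ with $\max\{0,\lambda^*\}<\mu<\lambda$, so that $\omega_k<k\mu$ for all $k\ge0$. Choose an integer $K$ with $K\mu>\bar\omega$. Set $|z|_k=\|z\|_k$ for $k<K$ and $|z|_k=\|z\|$ for $k\ge K$, and define

$$V(s,z)=\sum_{k=0}^Ke^{-k\mu s}|z|_k,\qquad s\ge0.\tag{A1}$$

Since $\hat H$ vanishes on $N_0$, we have $\|\hat Hz\|\le CV(s,z)$.

By Lemmas 2.3(ii) and 2.4, there is $T>0$ such that $|\Phi_d(T)z|_k\le\frac14e^{k\mu T}|z|_k$ for all $k\le K$ and all $d$. Hence

$$V(s+T,\Phi_d(T)z)\le\tfrac14V(s,z).$$

Now let $u=\varepsilon v$, where $v\in\mathcal V$, $\varepsilon=\eta e^{-\mu s}$ and $0<\eta\le1$. For $t\le T$, $k\le K$ and $1\le j<K$, Lemma 2.4(i) gives

$$e^{-k\mu s}\varepsilon^j|\Phi_j(t;v,d)z|_k\le C\eta\,e^{-(k+j)\mu s}|z|_{k+j}\le C\eta\,V(s,z).$$

The remainder in Lemma 2.3(iii) contributes at most $C\varepsilon^K\|z\|\le C\eta V(s,z)$. These constants do not depend on $s$ or $\eta$. We can therefore fix $\eta$ so small that, whenever $|u|\le\eta e^{-\mu s}$ on $[0,T]$,

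$$V(s+T,\Phi(T;u,d)z)\le\tfrac12V(s,z),\qquad V(s+t,\Phi(t;u,d)z)\le CV(s,z)\quad(0\le t\le T).\tag{A2}$$

Consider the solutions with $\|\xi\|\le R$ and $|u(t)|\le Re^{-\lambda t}$ for all $t$. Since $\lambda>\mu$, there is $s_R\ge0$ such that $Re^{-\lambda s}\le\eta e^{-\mu s}$ for $s\ge s_R$. We use RFC on $[0,s_R]$ and iterate (A2) afterwards. This gives

$$\|Y(t)\|\le\Gamma(R)e^{-2\alpha t},\qquad \alpha=\frac{\log2}{2T},\tag{A3}$$

for some non-decreasing function $\Gamma$.

Let $F(R)$ be the supremum of $\|Y(t)\|$ over these solutions and all $t\ge0$. It is finite and non-decreasing. Moreover, $F(R)\to0$ as $R\to0$. Indeed, (A3) controls large times. On bounded time intervals we apply Gronwall's inequality, using that $|f(\xi,u,d)|\le C(\|\xi\|+|u|)$ near the origin and that $H$ is continuous with $H(0)=0$.

Choose $\gamma\in\mathcal K_\infty$ with $\gamma\ge\sqrt{F\Gamma}$. The geometric mean of the two bounds gives $\|Y(t)\|\le\gamma(R)e^{-\alpha t}$. By causality, this is (3.1).

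*Proof of i).* If the unforced system is RGAOS, then $a_{0,h}(t)\to0$ for every $h$. Lemma 2.4(ii) and (F3) give $b_0(t)\to0$. Since $b_0(t)\ge e^{\omega_0t}$, we get $\omega_0<0$. Conversely, if $\omega_0<0$, then (b) holds for large $\lambda$. So (c) holds, which gives RGAOS and an admissible exponential weight. Finally, any admissible weight gives RGAOS on setting $u\equiv0$.

*Proof of ii).* Let $\delta$ be non-decreasing and admissible. Choose $k\ge1$ with $\omega_k=k\lambda^*$, and fix $0<\mu<\lambda^*$. The larger weight $\tilde\delta(t)=\max\{\delta(t),e^{\mu t}\}$ also satisfies (2.1). Take $h$ from Lemma 2.4(ii) with $\eta=1/2$, and put $\varepsilon_t=1/\tilde\delta(t+h)$. Then $\varepsilon_t$ is non-increasing and $\varepsilon_t\le e^{-\mu t}$. We claim that

$$\varepsilon_t^k\,a_{k,h}(t)\to0\quad\text{as }t\to\infty.\tag{A4}$$

Fix $K>k$ with $K\mu>\bar\omega$. For $s\le h$, $v\in\mathcal V$ and $d,d'\in M_D$, write

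$$y_j(\xi)=\hat H\Phi_j(s;v,d')\Phi_d(t)\hat\xi .$$

Let $R\ge1$, $\|\xi\|\le1$ and $\theta,\rho\in[-1,1]$. Start from $\rho R\xi$ at time $0$. Apply zero input and the disturbance $d$ until time $t$. Then apply $\theta\varepsilon_tv(\cdot-t)$ and $d'(\cdot-t)$ on $[t,t+h]$. On $[0,t+h]$ we have $\tilde\delta|u|\le1$, so (2.1) gives

$$\|Y(t+s)\|\le\max\{\sigma(\beta(0)R,t),\gamma(1)\}.$$

By Lemma 2.3, $Y(t+s)$ differs from

$$\Pi(\theta,\rho)=\sum_{j<K}(\theta\varepsilon_t)^j\,y_j(\rho R\xi)$$

by at most $C_R\,e^{(\bar\omega-K\mu)t}$. Hence there is $t_R$, independent of $s,v,d,d',\xi$, such that $\|\Pi\|\le\gamma(1)+1$ on $[-1,1]^2$ for all $t\ge t_R$.

The polynomial $\Pi$ has degree less than $K$ in $\theta$ and at most $q$ in $\rho$. By interpolation, its coefficients are bounded by a constant $C_1$ that is *independent of $R$*. Take the coefficient of $\theta^j$ and compare its values at $\rho=1/R$ and $\rho=0$. This gives

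$$\varepsilon_t^j\,\|y_j(\xi)-y_j(0)\|\le qC_1/R .$$

Since $\Phi_d(t)\hat0=\hat0$, we have $\|y_j(0)\|\le p_{k,h}(\hat0)$ for $j\le k$. Therefore

$$\varepsilon_t^ka_{k,h}(t)\le qC_1/R+\varepsilon_t^k\,p_{k,h}(\hat0),\qquad t\ge t_R .$$

Letting $t\to\infty$ and then $R\to\infty$ proves (A4).

By Lemma 2.4(ii), (A4) and the monotonicity of $\varepsilon_t$, the function $\varepsilon_t^kb_k(t)$ satisfies the hypothesis of (F3). It therefore tends to zero. Since $b_k(t)\ge e^{k\lambda^*t}$, we obtain $e^{-\lambda^*t}\tilde\delta(t)\to\infty$. As $\mu<\lambda^*$, the same holds for $\delta$.

*Proof of (a) ⇒ (b).* Statement i) gives $\omega_0<0$. If $\lambda^*>0$, statement ii) gives $\lambda>\lambda^*$. Otherwise this inequality is trivial. ◁

**Proof of Theorem 4.1:** By (L1), the system is RFC and $\|\Psi_d(t,s)\|\le Ce^{C(t-s)}$. Put $\bar g(t)=\sup_{s\ge t}g(s)$, which is bounded and tends to zero.

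On a time interval of length at most one, an input changes the final history by at most $C\int|u|$. Splitting the input over consecutive unit intervals and using superposition, we obtain

$$\|Y(t)\|\le\bar g(t-t_0)\|\xi\|+C\int_{t_0}^t\bar g\big(\max\{t-\tau-1,0\}\big)\,|u(\tau)|\,d\tau .$$

This proves the first assertion. It also shows that exponential decay of $g$ implies UIOS.

To prove exponential decay, define

$$p_t(\xi)=\sup_{s\ge t,\ d\in M_D}\|H(s)\Psi_d(s,t)\xi\|,\qquad \mathcal N_t=\ker p_t,\qquad |\xi|_t=\operatorname{dist}(\xi,\mathcal N_t).$$

Concatenation of disturbances gives

$$\Psi_d(t,s)\mathcal N_s\subseteq\mathcal N_t,\qquad p_t(\Psi_d(t,s)\xi)\le\bar g(t-s)\|\xi\|.\tag{A5}$$

It suffices to find $T>0$ such that

$$|\Psi_d(s+T,s)\xi|_{s+T}\le\tfrac12\|\xi\|\quad\text{for all }s,d,\xi.\tag{A6}$$

Indeed, (A5) allows us to replace $\|\xi\|$ by $|\xi|_s$ in (A6). The estimate can then be iterated, and $\|H(t)\xi\|\le C|\xi|_t$.

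For $t_*\ge0$ and $\eta>0$, the set

$$\mathcal T(t_*,\eta)=\{t\ge0:\ |p_t(\xi)-p_{t_*}(\xi)|\le\eta\|\xi\|\text{ for all }\xi\}$$

is relatively dense. To see this, restrict the supremum defining $p_t$ to $s\le t+h$. This changes $p_t(\xi)$ by at most $\bar g(h)\|\xi\|$. On a horizon of fixed length $h$, (L2) and Gronwall's inequality apply.

*Case (i).* Let $P\ge r$ be a period, so that $p_{jP}=p_0$ for all $j\ge0$. The set $\{\Psi_d(P,0)\xi:\|\xi\|\le1,\ d\in M_D\}$ is precompact. The argument of Lemma 2.4(ii) therefore gives

$$|\Psi_d(P,0)\xi|_0\le\tfrac12|\xi|_0+Cp_0(\Psi_d(P,0)\xi).$$

Let $b(j)=\sup\{|\Psi_d(jP,0)\xi|_0:\|\xi\|\le1,\ d\in M_D\}$. Then $b(j)\le\frac12b(j-1)+C\bar g(jP)$, so $b(j)\to0$. Passing to general initial and final times costs a fixed factor, and (A6) follows.

*Case (ii).* We may work in $\mathbb R^n$ instead of $X$. Choose $t_*$ that minimizes $\dim\mathcal N_t$. Choose a complement $F$ of $\mathcal N_{t_*}$ and $\eta>0$ such that $p_{t_*}\ge2\eta|\cdot|$ on $F$.

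For $t\in\mathcal T(t_*,\eta)$ we have $p_t\ge\eta|\cdot|$ on $F$. By minimality, $F\oplus\mathcal N_t=\mathbb R^n$, and hence $|\xi|_t\le p_t(\xi)/\eta$ for all $\xi$. By (A5),

$$|\Psi_d(t,s)\xi|_t\le\bar g(t-s)\|\xi\|/\eta$$

at these times $t\ge s$. They have bounded gaps, so (A6) holds for large $T$.

*Case (iii).* Let $M$ be the supremum in (iii). The set

$$Q=\operatorname{cl}\{\Psi_d(t,s)\xi:\ t\ge s+r,\ \|\xi\|\le1,\ d\in M_D\}$$

is compact and lies in the ball of radius $M$. Cover it by finitely many compact subsets $Q_i$ of diameter at most $1/(2M)$. Let $I(t)=\{i:Q_i\cap\mathcal N_t=\emptyset\}$, and choose $t_*$ for which $I(t_*)$ has the largest cardinality.

There is $\eta>0$ such that $p_{t_*}\ge2\eta$ on every $Q_i$ with $i\in I(t_*)$. For $t\in\mathcal T(t_*,\eta/M)$ we have $p_t\ge\eta$ on the same sets. Thus $I(t)\supseteq I(t_*)$, and maximality forces equality. At such a time, any $y\in Q$ with $p_t(y)<\eta$ lies in a set $Q_i$ that meets $\mathcal N_t$. Hence $|y|_t\le1/(2M)$.

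By (A5), this applies to $y=\Psi_d(t,s)\xi$ when $\|\xi\|\le1$, $t\ge s+r$ and $\bar g(t-s)<\eta$. Further evolution increases the distance by a factor of at most $M$. Relative density now gives (A6). ◁

**Proof of Theorem 4.2:** We first construct a system with piecewise smooth coefficients and smooth them in the last step. In this proof $n$ is a step counter and $e_k(t)=e^{2\pi\mathrm ikt}$.

*Step 1: A delay equation that operates a stack.* A *letter* is a pair $(m,\alpha)$ with $m\in\{1,0,-1\}$ and $0<\alpha\le2$. According to the value of $m$, it is called a *push*, a *hold* or a *pop*. It acts on bounded sequences $c=(c_k)_{k\ge1}$ by

$$c\mapsto\Big(\frac\alpha k\,c_{k-m}\Big)_{k\ge1},\tag{A7}$$

where the entry with index $0$ is read as zero. This operator has norm at most $2$ on $\ell^\infty$.

Given letters $(m_n,\alpha_n)$, $n\ge0$, we use four complex unknowns $x,z_{-1},z_0,z_1$ and write $\Delta_l(t)=z_l(t)-z_l(t-2)$. On $I_n=[2n,2n+1)$, let

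$$\dot x(t)=0,\qquad \dot z_l(t)=e_{-l}(t)\,x(t-1),\qquad Y(t)=0 .$$

On $J_n=[2n+1,2n+2)$, let $\dot z_l=0$ and

$$\dot x(t)=2\pi\mathrm i\,\alpha_n\Big(e_{m_n}(t)\big[x(t-2)-\Delta_0(t)\big]-|m_n|\,\Delta_{-m_n}(t)\Big)+2\pi\mathrm i\,e_1(t)u(t),$$

$$Y(t)=\alpha_n\mathbf 1_{\{m_n=-1\}}\sin^2(\pi t)\,\Delta_1(t).$$

The coefficients on $J_n$ are affine functions of the triple $(\alpha_n\mathbf 1_{\{m_n=l\}})_{l=-1,0,1}$.

Put $\hat x_k(n)=\int_{J_{n-1}}e_{-k}(t)x(t)\,dt$ and $c(n)=(\hat x_k(n))_{k\ge1}$. Suppose that the initial time is at most $2n-1$ and that $u$ equals a constant $u_n$ on $J_n$. Then $\Delta_l=\hat x_l(n)$ throughout $J_n$.

For each of the three values of $m_n$, the equation shows that $\dot x$ has mean zero on $J_n$. Integration by parts therefore gives, for $k\ge1$,

$$\hat x_k(n+1)=\frac1{2\pi\mathrm ik}\int_{J_n}e_{-k}\,\dot x\,dt=\frac{\alpha_n}k\,\hat x_{k-m_n}(n)\,\mathbf 1_{\{k\ne m_n\}}+u_n\mathbf 1_{\{k=1\}} .$$

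Thus $c(n+1)$ is obtained by applying the $n$-th letter to $c(n)$ and adding $u_n$ to the first entry. The output vanishes except at pops. At a pop, its largest modulus on $J_n$ is

$$|Y(2n+\tfrac32)|=\alpha_n|c_1(n)|.$$

*Step 2: The sequence of letters.* Words are read from left to right. Call a word *balanced* if its pushes and pops match like brackets. By (A7) and induction, a balanced word acts as a diagonal operator with positive entries. Call the first diagonal entry its *gain*. Gains multiply under concatenation.

We construct balanced words $W_j$ of length $P_j-1$ and gain $G_j\ge2^j$. Let $W_0$ be empty, so that $P_0=G_0=1$. Given $W_j$, put

$$\varepsilon_j=1/G_j,\qquad \rho_j=2^{-j-P_j}\varepsilon_j,\qquad U_j=W_j\,(0,\varepsilon_j),\qquad U_j'=W_j\,(0,2\varepsilon_j).$$

The words $U_j$ and $U_j'$ have gains $1$ and $2$, respectively. Since $\delta$ is non-decreasing and $\int_0^\infty dt/\delta=\infty$, and since $\psi\to0$, we can choose an integer $M_j\ge1$ such that

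$$\rho_jG_j\sum_{i=1}^{M_j}\frac1{\delta(2(i+1)P_j)}\ge j,\qquad \rho_jG_j\ge j\,\psi\big(2M_jP_j-\tfrac12\big).\tag{A8}$$

Define

$$W_{j+1}=W_j\;(1,\varepsilon_j)\;U_j^{M_j}\,W_j\;(-1,\rho_j)\;(U_j')^{M_j'}\,W_j,\tag{A9}$$

where $M_j'$ is so large that $G_{j+1}\ge2^{j+1}$. This is possible because each copy of $U_j'$ doubles the gain.

Each $W_j$ is a prefix of $W_{j+1}$, so these words define an infinite sequence of letters. For every $j$, this sequence consists of copies of $W_j$ separated by single letters with $\alpha\le2^{1-j}$. The associated sequence of triples is therefore within $2^{1-j}$ of a $P_j$-periodic sequence. Hence the coefficients are uniform limits of periodic functions.

*Step 3: Uniform decay of the output.* Let $u\equiv0$ and start the recursion at step $n_0$. Every pop is the displayed pop in a copy of (A9), for some $j$. Let it occur at step $n\ge n_0$, and let its matching push occur at step $n^*$. Then $n-n^*<P_{j+1}$.

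If $n_0\le n^*$, the push sets the first entry to zero. The word between the push and the pop is diagonal, so $c_1(n)=0$.

If $n_0>n^*$, then $c(n)$ is obtained from $c(n_0)$ by applying a suffix of $U_j^{M_j}W_j$. This is either a suffix of $W_j$, or has the form $S\,U_j^iW_j$ with $S$ of length less than $P_j$. Since $U_j$ has gain one, in both cases

$$\rho_j|c_1(n)|\le\rho_jG_j2^{P_j}\|c(n_0)\|_\infty=2^{-j}\|c(n_0)\|_\infty .$$

This case occurs only when $n-n_0<P_{j+1}$. Consequently

$$\sup_{J_n}|Y|\le2^{-j(n-n_0)}\|c(n_0)\|_\infty,\qquad j(i):=\min\{j:P_{j+1}>i\},$$

and $j(i)\to\infty$ as $i\to\infty$.

For an arbitrary initial time $t_0$ and history $\xi$, let $n_0$ be the least integer with $2n_0-1\ge t_0$. The coefficients are bounded and $2n_0+1\le t_0+4$. Hence $\|c(n_0)\|_\infty$ and the output on $[t_0,2n_0+1]$ are bounded by $C\|\xi\|$, uniformly in $t_0$. This proves URGAOS.

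*Step 4: Lower bounds.* In the initial copy of $W_{j+1}$, the last letters of the $M_j$ displayed copies of $U_j$ occur at the steps $n_i=(i+1)P_j-1$, $1\le i\le M_j$. The displayed pop occurs at step $n=(M_j+2)P_j-1$. An amount added to the first entry at step $n_i$ is then acted on by $U_j^{M_j-i}W_j$, which has gain $G_j$.

Start from zero at time $0$. Let $u=1/\delta(2n_i+2)$ on each $J_{n_i}$, and $u=0$ elsewhere. Then $\delta|u|\le1$, while (A8) gives

$$|Y(2n+\tfrac32)|=\rho_jG_j\sum_{i=1}^{M_j}\frac1{\delta(2(i+1)P_j)}\ge j .$$

Since $j$ is arbitrary, this contradicts the bound $\gamma(1)$ that (2.1) would give. Thus $\delta$ is not admissible.

Next, apply $u=1$ on $J_{n_1}$ only. At time $4P_j$ this produces a history of norm at most $C$, with $C$ independent of $j$. After a further time $2M_jP_j-\frac12$ with no input, the output has modulus $\rho_jG_j$. By (A8),

$$g\big(2M_jP_j-\tfrac12\big)\ge\frac jC\,\psi\big(2M_jP_j-\tfrac12\big).$$

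*Step 5: Smooth coefficients.* Let $\varphi$ be an increasing $C^\infty$ homeomorphism of $\mathbb R$ such that $\varphi(t+1)=\varphi(t)+1$, $\varphi$ fixes $0$ and $\frac12$, and all derivatives of $\varphi$ vanish at the integers. Compose the solutions, inputs and outputs with $\varphi$.

The delays remain $1$ and $2$. Each coefficient $A(t)$ of the differential equation becomes $\varphi'(t)A(\varphi(t))$, and $H_0(t)$ becomes $H_0(\varphi(t))$. The new coefficients are $C^\infty$ with bounded derivatives, and they are still uniform limits of periodic functions. So (L1-2) hold.

The substitution preserves the norms of histories and changes elapsed times by less than $2$, so URGAOS persists. It also fixes the inputs and the times used in Step 4, so both lower bounds persist. Identifying $\mathbb C^4$ with $\mathbb R^8$ and $\mathbb C$ with $\mathbb R^2$ completes the proof. ◁
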